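# A Second-Moment Proof of the Regret Bound for Thompson Sampling in Matching Markets with Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cheng and Dai bound the Bayesian regret of Multi-agent Multi-type Thompson Sampling (MMTS) by $8Q\log(QT)\sqrt{K_{\max}T}+NK/Q$. We prove this bound using only the Cauchy–Schwarz inequality and the variance of a sample mean. No confidence set, tail bound, eluder dimension, entropy or potential function is needed. The proof allows any prior, uses only the variance of the noise, and bounds each firm separately. It also replaces $\log(QT)$ by $O(\sqrt{\log T})$ and removes the additive term. We make explicit a condition on the quotas, automatic when the minimum quotas are positive, and show that the original inequality can fail without it.

## 1. Introduction

Deferred acceptance (Gale & Shapley, 1962) presumes that both sides of a market know their preferences. On a hiring platform, firms often learn theirs only by being matched. Li, Cheng & Dai (2024) study this learning problem when workers have types and each firm has a minimum quota for each type. Their algorithm, MMTS, samples scores from the posterior and passes them to a two-stage matching procedure. Their main result, Theorem 5.2 of that paper, is

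$$
\mathfrak R(T)\le 8Q\log(QT)\sqrt{K_{\max}T}+NK/Q. \tag{1}
$$

Their proof builds confidence sets, counts the wide ones through the eluder dimension, sorts and sums the widths, and pays separately for the events on which a set fails.

Our first contribution is a shorter proof of (1). We write a firm's regret as the difference of two sums of estimation errors. Cauchy–Schwarz bounds both sums through the squared errors of the sample mean at the times a pair is matched, and the expectations of those squared errors are bounded by a harmonic series.

Second, the same argument gives a stronger bound, valid for each firm and for all quotas. Finally, an example shows that the condition under which this bound implies (1) cannot be dropped.

Section 2 sets up the problem, Section 3 explains the idea, and Section 4 recalls the algorithm. Section 5 states the results and Section 6 compares earlier methods. The complete proof of (1) is Appendix A.

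## 2. Problem

**Notations.** We write $[n]=\{1,\dots,n\}$. The horizon is $T$, and $\log$ is the natural logarithm.

### 2.1 Environment

**(I) Participants.** There are $N$ firms and $M$ types of workers, with $K_m$ workers of type $m$. Put $K=\sum_mK_m$ and $K_{\max}=\max_mK_m$. We index firms by $i\in[N]$ and workers by $j\in[K]$.

**(II) Quota.** Firm $i$ has integer minimum quotas $q_i^m$ and a total quota $Q_i\ge\sum_m q_i^m$. Put $Q=\sum_iQ_i$. Firm $i$ *recruits from* type $m$ if $q_i^m\ge1$, or if it has unreserved positions, that is, $Q_i>\sum_{m'}q_i^{m'}$. Let $\mathcal W_i$ be the set of workers of these types, and let $W_i=|\mathcal W_i|$.

**(III) Preferences.** The workers' rankings of firms are fixed and known. Firms rank workers by an unknown score matrix $\mu=(\mu_{ij})\in[0,1]^{N\times K}$, drawn from a known prior.

### 2.2 Policy

**(IV) Matching and feedback.** In round $t$ the platform chooses a matching $u_t$, which gives firm $i$ a set $u_{i,t}$ of workers. For each $j\in u_{i,t}$ it observes $y_{ij}(t)=\mu_{ij}+\epsilon_{ij}(t)$. Let $H_t$ record all matchings and observations before round $t$. We assume

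$$
\mathbb E[\epsilon_{ij}(t)\mid \mu,H_t,u_t]=0,\qquad \mathbb E[\epsilon_{ij}(t)^2\mid \mu,H_t,u_t]\le\sigma^2. \tag{2}
$$

The independent $\sigma$-sub-Gaussian noise of Li et al. satisfies (2). So do Bernoulli rewards, with $\sigma=1/2$.

**(V) Regret.** As in Li et al. (Theorem 5.1 and Example 1), the benchmark $\bar u$ is the output of double matching on the true scores. Define

$$
R_i(T)=\sum_{t=1}^T\Big(\sum_{j\in\bar u_i}\mu_{ij}-\sum_{j\in u_{i,t}}\mu_{ij}\Big),\qquad \mathfrak R(T)=\sum_{i=1}^N\mathbb E R_i(T).
$$

The expectation is over the prior, the noise and the algorithm's randomness.

## 3. Challenges and Solutions

**Challenge 1: How can we control the error on benchmark workers who are not being matched?** Suppose a worker belongs to the firm's benchmark with posterior probability $p$. When we square this worker's contribution, Cauchy–Schwarz produces a factor $p$. Under Thompson sampling, $p$ is also the probability of matching the worker now. The squared error is therefore charged only in rounds that bring a new observation.

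**Challenge 2: How can a variance bound give the square root of the number of workers?** Adding up the squared errors of all $W_i$ workers gives a regret bound linear in $W_i$. We instead keep the indicator that the worker belongs to the benchmark, so that at most $Q_i$ workers contribute. This costs nothing, because the indicator is a function of $\mu$ and the variance bound for a sample mean holds conditionally on $\mu$.

## 4. Algorithm

Given a score matrix $v$, *double matching* runs firm-proposing deferred acceptance within each type with quotas $q_i^m$. It then runs deferred acceptance on the remaining workers to fill the unreserved positions. Ties are broken by a fixed rule. Call the result $D(v)$, so that $\bar u=D(\mu)$. Our upper bound uses only that $D$ is a fixed measurable map with

$$
D_i(v)\subseteq\mathcal W_i,\qquad |D_i(v)|\le Q_i. \tag{3}
$$

Round $t$ of MMTS is as follows.

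**Step 1: Sampling.** Draw $\widehat\mu(t)$ from the posterior law of $\mu$ given $H_t$, using fresh randomness.

**Step 2: Matching.** Recommend $u_t=D(\widehat\mu(t))$.

**Step 3: Updating.** Observe the rewards and update the posterior.

With independent priors and independent noise, the posterior is a product. Step 1 then samples each pair separately, as in the Beta–Bernoulli implementation of Li et al.

## 5. Properties of MMTS: Regret

### 5.1 Bayesian Regret Upper Bound

Put

$$
L=\frac14+\sigma^2\sum_{k=1}^{T-1}\frac1k .
$$

**Theorem 5.1.** *For every prior, all quotas, every $T\ge1$ and every firm $i$, MMTS satisfies*

$$
|\mathbb E R_i(T)|\le 2\sqrt{L\,Q_iW_iT}.
$$

*Proof.* See Appendices A.1–A.3. ∎

Summing over firms gives the theorem of Li et al.

**Theorem 5.2.** *Suppose that $\sigma\le2$ and that each firm $i$ recruits from at most $Q_i$ types. Then (1) holds for all $T\ge1$. Moreover, if $QT\ge2$, then*

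$$
|\mathfrak R(T)|\le 2Q\sqrt{LK_{\max}T}\le 8Q\log(QT)\sqrt{K_{\max}T}.
$$

*Proof.* See Appendix A.4. ∎

*Remark.* Our statement differs in wording from the original in three ways.

1. **Scale.** Inequality (1) has no scale parameter, so it presupposes a normalization. The original proof takes scores in $[0,1]$, and its confidence radius $\sqrt{\log(2/\delta)/n}$ corresponds to $\sigma^2\le1/2$. Theorem 5.2 includes this case.
2. **Probability.** The original statement includes the words "with probability $1-1/QT$". Since $\mathfrak R(T)$ is a deterministic number, we prove the bound without that qualification, as it is restated in their supplement.
3. **Quotas.** If all minimum quotas are positive, then $M\le\sum_mq_i^m\le Q_i$, and the condition on types holds. This is how we read the original model, in which each firm must hire every type. The condition also holds for any firm without unreserved positions.

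### 5.2 The Role of the Quotas

If zero minimum quotas are allowed without restriction, Theorem 5.1 and Cauchy–Schwarz still give $|\mathfrak R(T)|\le2\sqrt{LNKQT}$. Inequality (1), however, is false in that generality.

**Proposition 5.3.** *Take one firm with $Q=8$ and all minimum quotas zero, and $8T$ types with one worker each. Let the scores be independent and uniform on $[0,1]$, with Bernoulli rewards. Then $\mathfrak R(T)\ge2T-3$. For large $T$ this exceeds the right side of (1), which equals $64\sqrt T\log(8T)+T$.*

*Proof.* See Appendix B. ∎

## 6. Related Works

**Matching with Unknown Preferences.** Liu, Mania & Jordan (2020) analyze bandit learning in one-to-one matching markets. The model with types and quotas, the algorithm and inequality (1) are due to Li et al. (2024). We do not use or revisit their results on stability and incentives.

**Confidence Bounds.** Russo & Van Roy (2014) observed that, under posterior sampling, any history-dependent estimate can be subtracted from the scores without changing the Bayesian regret. Lemma A.1 is their identity, applied to the sample mean. Their argument and its textbook versions (Slivkins, 2019, Chapter 3; Lattimore & Szepesvári, 2020, Chapter 36) go on to choose a confidence level, apply a tail inequality and a union bound, sum the widths, and handle the failure event. None of these steps appears here.

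**Information and Potentials.** Russo & Van Roy (2016) bound squared regret by information gain, using Pinsker's inequality and the chain rule. Bubeck & Sellke (2020) treat combinatorial actions one coordinate at a time, as we do. The left side of our inequality (7) is the quantity they bound through coordinate entropy, with the sample mean in place of the posterior mean. Lattimore & Szepesvári (2019) and Zimmert & Lattimore (2019) use other convex potentials and their Bregman divergences, which removes the logarithm for ordinary bandits. These proofs track how the posterior changes from round to round, which ours never does. Square-root rates for semi-bandits are known from this literature, and we claim no new rate for them.

**Decoupling and Second Moments.** The closest step to (7) is the decoupling inequality of Zhang (2022, Lemma 1); see also Foster & Rakhlin (2023). It discards the indicator of the optimal action and leaves a least-squares error to be bounded by other means. Kalkanlı & Özgür (2020) and Hamidi & Bayati (2023) combine Cauchy–Schwarz with posterior variances in linear bandits, obtaining bounds linear in the dimension. What we add is to keep the indicator and condition on $\mu$, after which the variance of a sample mean is enough.

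## 7. Conclusion and Future Work

The regret bound for MMTS follows from probability matching, the quota constraint and a second moment of the noise. It therefore holds for any matching rule satisfying (3), measured against that rule's output on the true scores. The proof needs exact posterior sampling, and it would be useful to have an equally short argument for a misspecified prior.

## References

- Bubeck, S. and Sellke, M. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020. arXiv:1902.00681.
- Foster, D. J. and Rakhlin, A. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.
- Gale, D. and Shapley, L. S. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
- Hamidi, N. and Bayati, M. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. *Operations Research*, 2023.
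- Kalkanlı, C. and Özgür, A. An improved regret bound for Thompson sampling in the Gaussian linear bandit setting. *ISIT*, 2020.
- Lattimore, T. and Szepesvári, C. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019. arXiv:1902.00470.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Li, Y., Cheng, G., and Dai, X. Two-sided competing matching recommendation markets with quota and complementary preferences constraints. *ICML*, 2024. arXiv:2301.10230.
- Liu, L. T., Mania, H., and Jordan, M. I. Competing bandits in matching markets. *AISTATS*, 2020.
- Russo, D. and Van Roy, B. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- Slivkins, A. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 2019. arXiv:1904.07272.
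- Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022. arXiv:2110.00871.
- Zimmert, J. and Lattimore, T. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019. arXiv:1905.11817.

---

# Supplement

Appendix A proves Theorems 5.1 and 5.2. Appendix B proves Proposition 5.3 and is not needed for the upper bound.

## A. MMTS Regret Upper Bound

### A.1 Regret Decomposition

Fix a firm $i$. Sums run over $j\in\mathcal W_i$ and $t\in[T]$. Let $\bar y_{jt}$ be the average of the rewards that firm $i$ has received from worker $j$ before round $t$, or $1/2$ if there are none. Put

$$
X_j=\mathbf 1\{j\in\bar u_i\},\qquad A_{jt}=\mathbf 1\{j\in u_{i,t}\},\qquad d_{jt}=\mu_{ij}-\bar y_{jt}.
$$

By (3), $\sum_jX_j\le Q_i$ and $\sum_jA_{jt}\le Q_i$. Given $H_t$, the matrices $\widehat\mu(t)$ and $\mu$ are independent and have the same law. Applying $D$ to both gives

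$$
\mathbb E[A_{jt}\mid H_t,\mu]=\mathbb E[X_j\mid H_t]. \tag{4}
$$

**Lemma A.1.** *We have*

$$
\mathbb E R_i(T)=\sum_{j,t}\mathbb E[X_jd_{jt}]-\sum_{j,t}\mathbb E[A_{jt}d_{jt}]. \tag{5}
$$

*Proof.* By definition, $R_i(T)=\sum_{j,t}(X_j-A_{jt})\mu_{ij}$. Since $\bar y_{jt}$ is a function of $H_t$, (4) gives $\mathbb E[(X_j-A_{jt})\bar y_{jt}]=0$. Subtract. ∎

### A.2 Estimation Error

**Lemma A.2.** *For every $j$,*

$$
\mathbb E\Big[\sum_tA_{jt}d_{jt}^2\,\Big|\,\mu\Big]\le L. \tag{6}
$$

*Proof.* For $k\ge1$, let $S_k=\sum_tB_t\epsilon_{ij}(t)$, where $B_t$ indicates that round $t$ is one of the first $k$ matches of $i$ with $j$. Each $B_t$ is determined by $(H_t,u_t)$, and $\sum_tB_t\le k$. By (2), the terms of $S_k$ are orthogonal given $\mu$, and $\mathbb E[S_k^2\mid\mu]\le k\sigma^2$.

At the pair's first match, $d_{jt}^2\le1/4$. At its $(k+1)$-st match, if there is one, $d_{jt}^2=S_k^2/k^2$. Hence $\sum_tA_{jt}d_{jt}^2\le\frac14+\sum_{k=1}^{T-1}S_k^2/k^2$. Take expectations given $\mu$. ∎

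### A.3 Proof of Theorem 5.1

Apply conditional Cauchy–Schwarz to the product $X_jd_{jt}=X_j\cdot X_jd_{jt}$:

$$
\big(\mathbb E[X_jd_{jt}\mid H_t]\big)^2\le\mathbb E[X_j\mid H_t]\;\mathbb E[X_jd_{jt}^2\mid H_t]=\mathbb E[X_jA_{jt}d_{jt}^2\mid H_t]. \tag{7}
$$

The equality follows from (4), because $X_jd_{jt}^2$ is a function of $(H_t,\mu)$. Taking expectations and using $(\mathbb EZ)^2\le\mathbb EZ^2$ gives $(\mathbb E[X_jd_{jt}])^2\le\mathbb E[X_jA_{jt}d_{jt}^2]$.

Now apply Cauchy–Schwarz to each sum in (5), and then use (6), recalling that $X_j$ is a function of $\mu$:

$$
\Big(\sum_{j,t}\mathbb E[X_jd_{jt}]\Big)^2\le W_iT\cdot\sum_j\mathbb E\Big[X_j\sum_tA_{jt}d_{jt}^2\Big]\le W_iT\cdot Q_iL,
$$

$$
\Big(\sum_{j,t}\mathbb E[A_{jt}d_{jt}]\Big)^2\le\mathbb E\Big[\sum_{j,t}A_{jt}\Big]\cdot\sum_j\mathbb E\Big[\sum_tA_{jt}d_{jt}^2\Big]\le Q_iT\cdot W_iL.
$$

Each sum in (5) is thus at most $\sqrt{LQ_iW_iT}$ in absolute value. ∎

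### A.4 Proof of Theorem 5.2

By hypothesis, $W_i\le Q_iK_{\max}$. Summing Theorem 5.1 over firms gives $|\mathfrak R(T)|\le2Q\sqrt{LK_{\max}T}$.

Suppose $QT\ge2$, and put $\ell=\log_2(QT)\ge1$. Since $1/k\le\log_2(1+1/k)$, we have $\sum_{k<T}1/k\le\log_2T\le\ell$. With $\sigma\le2$ this gives

$$
2\sqrt L\le\sqrt{1+16\ell}\le5\ell\le8\log(QT),
$$

because $8\log2>5$. If $QT=1$, at most one match is made in the benchmark, so $\mathfrak R(T)\le1\le NK/Q$. ∎

## B. Proof of Proposition 5.3

Here $K=8T$, and $D$ selects the eight highest scores. The $r$-th largest of $K$ independent uniform variables has mean $1-r/(K+1)$. The benchmark's expected total score is therefore

$$
T\Big(8-\frac{36}{K+1}\Big)\ge8T-5.
$$

List the workers in order of their first match, breaking ties by index and putting those never matched last. The identity of each next worker is determined by the algorithm's random seeds and the rewards of workers already listed. Conditionally on these and on the listed workers' scores, the unlisted scores are still independent and uniform. So the scores in list order are independent and uniform, and each position belongs to $\bar u$ with probability $8/K=1/T$.

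Let $O_t$ be the set of workers matched before round $t$. It is determined by $H_t$ and lies within the first $8(t-1)$ positions. By (4),

$$
\mathbb E|u_t\cap O_t|=\mathbb E|\bar u\cap O_t|\le 8(t-1)/T.
$$

Given $H_t$, the matching $u_t$ is independent of $\mu$. Workers outside $O_t$ have posterior mean $1/2$, and the others have posterior mean at most $1$. The expected score in round $t$ is thus at most

$$
4+\tfrac12\,\mathbb E|u_t\cap O_t|\le4+4(t-1)/T.
$$

These bounds sum to $6T-2$. Hence $\mathfrak R(T)\ge(8T-5)-(6T-2)=2T-3$. ∎
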